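# Non-asymptotic detection of arbitrary location mixtures of an even log-concave density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a known, even, log-concave density on $\mathbb R^d$. From $n$ observations we test whether their density is an unknown translate of $\phi$ or a mixture $\phi*G$, with no assumption on $G$. We show that detection is governed by a generalised variance of $G$, up to logarithmic factors in fixed dimension. One translation-invariant test reaches the two-point Hellinger bound against every $G$, up to a factor $C^d(\log n)^{5/2}(1+\log n/d)^{d/2}$ at fixed error levels. For the product Laplace density and $d\le c\log n$, every test loses a factor $(c\log n/d)^{d/2}$. The worst loss over even log-concave densities is $n^{o(1)}$ if and only if $d=o(\log n)$. For the Cauchy density, which is not log-concave, the loss is polynomial on the line.

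## 1. Introduction

We observe independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with a common density $f$. Let $\phi$ be a known even density and write $\phi_t=\phi(\cdot-t)$. The homogeneity problem is to test $H_0:f\in\mathcal F_0$ against $H_1:f\in\mathcal F_1$, where
$$
\mathcal F_0=\{\phi_\mu:\mu\in\mathbb R^d\},\qquad
\mathcal F_1=\Big\{\phi*G=\int\phi_t\,dG(t):\ G\text{ is not a point mass}\Big\}.
$$
We ask which mixing laws $G$ can be detected, and whether one test can detect all of them.

Most answers concern a single null density. Ingster [11] and Donoho and Jin [8] found the detection boundary for a sparse Gaussian contamination, which Higher Criticism reaches adaptively [8]. Generalised Gaussian kernels are treated in [2, 8]. Cai and Wu [5], Ditzhaus [7] and Kotekal [13] obtain boundaries for general sparse contaminations under asymptotic conditions on the likelihood ratio. In several dimensions, the test studied in [13] generally requires the contaminating law.

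Our starting point is the work of Laurent, Marteau and Maugis-Rabusseau [14], where the null mean is unknown, $d=1$ and $G=(1-\varepsilon)\delta_{\mu_1}+\varepsilon\delta_{\mu_2}$. They distinguish two regimes.

- In the *dense* Gaussian regime, the critical value of $\varepsilon(1-\varepsilon)(\mu_2-\mu_1)^2$ is of order $n^{-1/2}$. The unknown mean makes this problem harder.
- In the *sparse* Gaussian and Laplace regimes, the boundaries are the same as with a known mean.

Their test, built from spacings, reaches each of these boundaries. In [15] they study dense Gaussian contamination in $\mathbb R^d$ with a fixed null. They leave open the sparse regime, adaptation to both regimes, other kernels, and uncertainty about the null. Verzelen and Arias-Castro [20] treat two Gaussian components with fixed proportions in high dimension.

For arbitrary $G$, likelihood ratio tests are studied in [10, 12]. In fixed dimension, Gaussian mixtures with light-tailed mixing laws can be estimated, and hence tested, at a nearly parametric Hellinger rate [9, 19]. That argument rests on the analyticity of the kernel, so it does not apply to Laplace or uniform mixtures. For the different problem of estimating a location on the line, Compton and Valiant [6] and Wang and Gao [21] study when the two-point Hellinger bound is attainable. We use the same benchmark.

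We answer both questions for every even log-concave $\phi$ and every $G$, up to logarithmic factors in fixed dimension and up to $n^{o(1)}$ when $d=o(\log n)$. No smoothness is required, and $\phi$ may have bounded support.

- We attach a weight $w_n(t)$ to each shift $t$ and set $W_n(G)=\iint w_n(s-t)\,dG(s)\,dG(t)$. No test detects $G$ when $W_n(G)$ is below a constant. One test detects every $G$ for which $W_n(G)$ exceeds a multiple of $C^d(\log n)^3(1+\log n/d)^d$. The boundaries of [14] are evaluations of this formula.
- The same test detects every mixture whose squared Hellinger distance to $\mathcal F_0$ exceeds a multiple of $C^d(\log n)^{5/2}(1+\log n/d)^{d/2}/n$.
- For $d\le c\log n$, this rate is minimax for the worst even log-concave kernel, up to $C^d(\log n)^{5/2}$. When $d$ is of order $\log n$, every test loses a power of $n$, even for the Gaussian kernel.

The main obstacle is cancellation. The functions $\phi_t-\phi$ change sign, so many detectable shifts might average to an undetectable mixture. We control this with one observation: mixing cannot make a density easier to tell apart from its own translates.

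Section 2 defines the test. Section 3 gives the detection boundary, and Section 4 the cost of adaptation. Proofs are in Section 5, with two technical lemmas in the Appendix.

Throughout, $n\ge3$, $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$. Except in Theorem 4.1(iii), $\phi$ is even and log-concave, and we use its upper semicontinuous version. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C(\alpha,\beta)$ depends only on $\alpha$ and $\beta$. Powers of $d$ are absorbed in $C^d$. We put
$$
L=\log n,\qquad \Gamma=L^{3/2}(1+L/d)^{d/2},
$$
$$
H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \Delta_n(G)=n\inf_\mu H^2(\phi*G,\phi_\mu).
$$

## 2. The testing procedure

### 2.1. The weight of a shift

For $k\ge1$ and an integrable function $g$, let
$$
\mathcal B_k=\Big\{u:\ |u|\le1,\ n\int u^2\phi\le k\Big\},\qquad
\|g\|_{(k)}=n\sup_{u\in\mathcal B_k}\int ug,\qquad \|g\|=\|g\|_{(1)} .
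$$
The first-order effect of a small shift is absorbed by the unknown mean, so we measure a shift by a second difference:
$$
D_t=\phi_t+\phi_{-t}-2\phi,\qquad w_n(t)=\|D_t\|,\qquad W_n(G)=\iint w_n(s-t)\,dG(s)\,dG(t).
$$
For two components, $W_n(G)=2\varepsilon(1-\varepsilon)\,w_n(\mu_2-\mu_1)$.

### 2.2. A test based on two statistics

The best function $u$ in the definition of $w_n(t)$ depends on $t$. The central step of the paper shows that one function serves for all shifts.

**Proposition 2.1.** *There is $u^*\in\mathcal B_1$ such that, for all $t\in\mathbb R^d$,*
$$
w_n(t)\le C^d\,\Gamma\,\Big(1+n\int u^*(\phi_t-\phi)\Big).
$$

This inequality can be integrated against any $G$. The mixtures that $u^*$ misses therefore have a small value of $\int w_n\,dG$. The next result shows that they are close to mixtures with few components.

**Proposition 2.2.** *Let $N=\lceil\Gamma\rceil$. There is a finite set $\mathcal M$ of mixtures with at most $N(d+2)$ components such that $k:=\max(N,\log|\mathcal M|)\le C^dL\Gamma$ and, for every $G$,*
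$$
\min_{g\in\mathcal M}\|\phi*G-g\|_{(k)}\le C\Big(1+\int w_n\,dG\Big)\sqrt{k/N}.
$$

For $g\in\mathcal M$, choose $u_g\in\mathcal B_k$ with $n\int u_g(g-\phi)\ge\|g-\phi\|_{(k)}-1$. Let $n_1=\lfloor n/2\rfloor$, and let $\hat\mu$ be the lexicographically smallest maximiser of $\mu\mapsto\prod_{i\le n_1}\phi(X_i-\mu)$. If this product vanishes identically, take $\hat\mu=X_1$. Define
$$
T(u)=\sum_{i>n_1}\Big\{-\log\Big(1-\frac{u(X_i-\hat\mu)}2\Big)-\frac12\int u\phi\Big\},\qquad
T_1=T(u^*),\qquad T_2=\max_{g\in\mathcal M}T(u_g).
$$
Our test is
$$
\Psi_\alpha=\max\big(\mathbf 1_{T_1>q_1},\ \mathbf 1_{T_2>q_2}\big),
$$
where $q_j$ is the $(1-\alpha/2)$-quantile of $T_j$ when $f=\phi$.

### 2.3. First and second kind errors

Both statistics are translation invariant, so their null laws do not depend on $\mu$. Hence $\Psi_\alpha$ has level $\alpha$ for every $n$.

The second kind error of $\Psi_\alpha$ is at most that of either component. The statistic $T_1$ suffices for all of Section 3, and $T_2$ is needed only to reach the exponent $d/2$ in Section 4. The set $\mathcal M$ is large, and we make no claim of computational efficiency.

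## 3. The detection boundary

### 3.1. Lower bound

The following bound holds for each $G$ separately, so it also applies to tests that know $G$. Its constants do not depend on $\phi$ or $d$.

**Theorem 3.1.** *For every even log-concave $\phi$ and every $G$,*
$$
\Delta_n(G)\le C\big(W_n(G)+W_n(G)^2\big).
$$
*Consequently, if $W_n(G)\le c(1-\alpha-\beta)^2$, every level-$\alpha$ test $T_\alpha$ satisfies $\mathbb P_{\phi*G}(T_\alpha=0)>\beta$.*

### 3.2. Upper bound for the procedure $\Psi_\alpha$

**Theorem 3.2.** *For every even log-concave $\phi$ and every $G$ with $W_n(G)\ge C(\alpha,\beta)\,C^d\,\Gamma^2$, we have $\mathbb P_{\phi*G}(\Psi_\alpha=0)\le\beta$.*

**Comments.** Up to the gap between the two theorems, detectability is additive over pairs of components. The two-component problem of [14] thus determines the answer for every mixing law. In the dense Gaussian case on the line, the logarithmic factors of [14] are smaller than ours.

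### 3.3. An asymptotic study

If $d=o(\log n)$, then $C^d\Gamma^2=n^{o(1)}$. This gives the following statement.

**Corollary 3.1.** *Let $d=o(\log n)$, and let the even log-concave density $\phi$ and the law $G$ vary arbitrarily with $n$. If $W_n(G)\to0$, every level-$\alpha$ test has power at most $\alpha+o(1)$. If $W_n(G)\ge n^\eta$ for some fixed $\eta>0$, the power of $\Psi_\alpha$ tends to one.*

Let $\phi^{\rm G}$ be the standard Gaussian density and $\phi^{\rm L}(x)=2^{-d}e^{-|x|_1}$. Take two components with $\varepsilon=n^{-\delta}$ and $t=\mu_2-\mu_1$, where $0<\delta<1$ and $d=o(\log n)$. For $0<r<1$, put $\delta^*(r)=\frac12+r$ if $r\le\frac14$, and $\delta^*(r)=1-(1-\sqrt r)^2$ otherwise. The weights below are evaluated in Section 5.7.

| Kernel | Shift | Order of $w_n(t)$ | Detection region |
|---|---|---|---|
| $\phi^{\rm G}$ | $\lvert t\rvert_2=n^{-r}$ | $n^{1/2-2r}$ | $r<(1-2\delta)/4$ |
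| $\phi^{\rm G}$ | $\lvert t\rvert_2^2=2r\log n$ | $n^{\delta^*(r)+o(1)}$ | $\delta<\delta^*(r)$ |
| $\phi^{\rm L}$ | $\lvert t\rvert_1=r\log n$ | $n^{(1+r)/2+o(1)}$ | $r>2\delta-1$ |
| $\phi^{\rm L}$, $d=1$ | $\lvert t\rvert=n^{-r}$ | $n^{1/2-3r/2}$ | $r<(1-2\delta)/3$ |
| uniform on a symmetric convex body $K$ | $\int_{K^c}\phi_t=n^{-r}$ | $n^{1-r}$ | $r<1-\delta$ |

Detection is impossible under the reverse strict inequalities. For $d=1$, the first three rows are the boundaries of [14]. The last two regions are larger than the region $r<(1-2\delta)/4$ guaranteed there for the variance test.

## 4. The cost of adaptation

By the two-point argument, no test can detect $G$ unless $\Delta_n(G)\ge(1-\alpha-\beta)^2$. Following the non-asymptotic framework of Baraud [3], define
$$
\Lambda_n(\phi)=\inf_{T_\alpha}\ \inf\Big\{\Lambda>0:\ \sup_{G:\,\Delta_n(G)\ge\Lambda}\mathbb P_{\phi*G}(T_\alpha=0)\le\beta\Big\},
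$$
where $T_\alpha$ ranges over level-$\alpha$ tests. Thus $\Lambda_n(\phi)/n$ is the squared minimax Hellinger separation rate, and $\Lambda_n(\phi)$ is the loss relative to the two-point bound.

### 4.1. Lower bounds

**Theorem 4.1.** *There is $c_1=c_1(\alpha,\beta)>0$ with the following properties.*

*(i) $\Lambda_n(\phi^{\rm L})\ge(c_1L/p)^{p/2}$ for every integer $1\le p\le\min(d,c_1L)$.*

*(ii) $\Lambda_n(\phi^{\rm G})\ge(c_1L/p)^{p/4}$ for the same values of $p$.*

*(iii) For the Cauchy density on $\mathbb R$ and $n\ge1/c_1$, we have $\Lambda_n(\phi)\ge c_1n^{1/4}$.*

### 4.2. Upper bound for the procedure $\Psi_\alpha$

**Theorem 4.2.** *For every even log-concave $\phi$ on $\mathbb R^d$ and every $G$ such that*
$$
\Delta_n(G)\ge C(\alpha,\beta)\,C^d\,L^{5/2}(1+L/d)^{d/2},
$$
*we have $\mathbb P_{\phi*G}(\Psi_\alpha=0)\le\beta$.*

### 4.3. The critical dimension

Let $\Lambda_{n,d}$ be the supremum of $\Lambda_n(\phi)$ over even log-concave densities on $\mathbb R^d$.

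**Corollary 4.1.** *Fix $\alpha,\beta$ and let $d=d_n$. Then $\Lambda_{n,d}=n^{o(1)}$ if and only if $d=o(\log n)$. The same equivalence holds for $\Lambda_n(\phi^{\rm G})$. If $d\to\infty$ and $d=o(\log n)$, then*
$$
\log\Lambda_{n,d}\sim\frac d2\,\log\frac{\log n}d .
$$

**Comments.** For fixed $d$, our bounds place $\Lambda_{n,d}$ between multiples of $(\log n)^{d/2}$ and $(\log n)^{(d+5)/2}$. We do not determine the exact power.

## 5. Proofs

We write $w=w_n$ and $\omega=1+w$, and we set $0/0=0$. We use the usual volume bound: if $K$ is a symmetric convex body and $\Sigma\subset K$, then $\Sigma\subset\mathcal S+\eta K$ for some $\mathcal S\subset\Sigma$ with $|\mathcal S|\le(1+2/\eta)^d$. We call $\mathcal S$ an $\eta K$-net of $\Sigma$.

### 5.1. Preliminary results

In this subsection $n$ may be any real number at least $1$.

**The norms.** They are monotone in $|g|$. With $|u|_*=\max\{\sup|u|,(n\int u^2\phi)^{1/2}\}$, we have
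$$
n\Big|\int ug\Big|\le|u|_*\|g\|,\qquad \|g\|_{(k)}\le\Big(kn\int\frac{g^2}\phi\Big)^{1/2},\qquad\|g\|_{(k)}\le n\int|g|. \tag{5.1}
$$
In particular $w\le4n$ and $|w(s)-w(t)|\le2n\int|\phi_s-\phi_t|$. Put $g^\flat=g\mathbf 1\{|g|\le\|g\|\phi\}$ and $g^\sharp=g-g^\flat$. By Lemma A.1,
$$
n\int\frac{(g^\flat)^2}\phi\le\|g\|^2,\qquad n\int|g^\sharp|\le\|g\|. \tag{5.2}
$$
Let $\theta\ge2$. On $\{\phi_t>e^\theta\phi\}$ we have $D_t\ge\phi_t/2\ge e^\theta\phi/2$, so $\phi_t\le2|D_t^\sharp|+4e^{-\theta}(D_t^\flat)^2/\phi$ there. Therefore
$$
n\int_{\{\phi_t>e^\theta\phi\}}\phi_t\le2w(t)+4w(t)^2e^{-\theta},\qquad\theta\ge2. \tag{5.3}
$$

**Two convex functions.** For $\theta\ge0$ define
$$
\kappa(t,\theta)=-\log\int\min(\phi_t,e^\theta\phi),\qquad
\chi(t,\theta)=-\log\int\min\big(\phi,e^\theta\sqrt{\phi_t\phi_{-t}}\big).
$$
Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. Both integrands are log-concave in $(x,t,\theta)$, so $\kappa$ and $\chi$ are jointly convex in $(t,\theta)$.

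Both functions are even in $t$, non-increasing in $\theta$, and zero at $t=0$. Both integrals are continuous in $t$ and vanish at infinity. Hence the sublevel sets in $t$, at positive levels, are symmetric convex bodies. We put
$$
b(t,\theta)=\int(\phi_t-e^\theta\phi)_+=1-e^{-\kappa(t,\theta)}\le\kappa(t,\theta),
$$
$$
K_0=\{t:\chi(t,0)\le1\},\qquad Q(t)=\int_0^1\chi(t,\theta)\,d\theta .
$$
The function $Q$ is even and convex. Finally, $\phi\le\phi(0)$ and $\phi(x)^\gamma\phi(0)^{1-\gamma}\le\phi(\gamma x)$, so
$$
\phi(0)^{1-\gamma}\int\phi^\gamma\le\gamma^{-d},\qquad0<\gamma\le1. \tag{5.4}
$$

**A bounded second difference.** Let
$$
a_t=\frac{\phi_t-\phi}{\phi_t+\phi},\qquad\nu(t)^2=\int(a_t+a_{-t})^2\phi,\qquad\Omega_t=\{\phi>0,\ |a_t|\le\tfrac12,\ |a_{-t}|\le\tfrac12\}.
$$
Note that $a_t(x+t)=-a_{-t}(x)$. On $\{\phi>0\}$ put $\ell_t=\log(\phi_t/\phi)$ and $Z_t=-(\ell_t+\ell_{-t})/2\in[0,\infty]$. The first inequality below is a discrete analogue of an inequality of Lions and Villani [16].

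**Lemma 5.1.** *For every $t$:*

*(i) $\int(a_t^2+a_{-t}^2)^2\phi\le9\nu(t)^2$.*

*(ii) $\int_{\Omega_t}D_t^2/\phi+\int_{\Omega_t^c}(\phi+\phi_t+\phi_{-t})\le C\nu(t)^2$.*

*(iii) $\|D_t\mathbf 1_{\Omega_t}\|+\|\phi\mathbf 1_{\Omega_t^c}\|+\|(D_t)_-\|\le C\sqrt n\,\nu(t)$.*

*(iv) If $t\in K_0$, then $cQ(t)\le\nu(t)^2\le CQ(t)$. If $t\notin K_0$, then $\nu(t)\ge c$.*

*Proof.* Let $F=\int a_t^4(\phi+\phi_t)=\int(a_t^4+a_{-t}^4)\phi$. A translation and the Cauchy–Schwarz inequality give
$$
F=\int a_t^3(\phi_t-\phi)=-\int(a_t^3+a_{-t}^3)\phi\le\frac32\int|a_t+a_{-t}|(a_t^2+a_{-t}^2)\phi\le\frac32\,\nu(t)\sqrt{2F}.
$$
Thus $2F\le9\nu(t)^2$, which proves (i).

The integral of $\phi+\phi_t$ over $\{|a_t|>1/2\}$ is at most $16F$, and $\phi_t\le3\phi$ outside this set. The same holds for $-t$. This bounds the second term in (ii). For the first term, use (i) and the identity $\phi_t/\phi=1+2a_t+2a_t^2/(1-a_t)$ on $\Omega_t$, together with its counterpart for $-t$. Part (iii) follows from (ii), (5.1) and $(D_t)_-\le2\phi$.

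On $\{\phi>0\}$ we have $a_t+a_{-t}=\tanh(\ell_t/2)-\tanh(-\ell_{-t}/2)$, and the two arguments differ by $Z_t$. Hence
$$
|a_t+a_{-t}|\le\min(2,Z_t)\ \text{ on }\{\phi>0\},\qquad|a_t+a_{-t}|\ge\tfrac34Z_t\ \text{ on }\Omega_t. \tag{5.5}
$$
With (ii), this shows that $\nu(t)^2\asymp\int\min(1,Z_t)^2\phi$, with absolute constants. Moreover,
$$
1-e^{-\chi(t,\theta)}=\int\big(1-e^{-(Z_t-\theta)_+}\big)\phi, \tag{5.6}
$$
and $\int_0^1(1-e^{-(z-\theta)_+})\,d\theta\asymp\min(1,z)^2$. For $t\in K_0$, the left side of (5.6) is comparable to $\chi(t,\theta)$, which gives the first part of (iv). For $t\notin K_0$, (5.6) at $\theta=0$ gives $\int\min(1,Z_t)\phi\ge1-e^{-1}$. ∎

**Functions whose mean increases under every shift.** Define
$$
u_s=2(a_s+a_{-s})+a_s^2+a_{-s}^2,\qquad B(s,t)=\int u_s(\phi_t-\phi).
$$
Then $|u_s|\le6$ and, by Lemma 5.1(i), $\int u_s^2\phi\le25\nu(s)^2$. Up to normalisation, $u_s$ is the quadratic score of Brier [4] for the Bayes classifier between $\phi$ and $\phi_s$. For the Gaussian kernel and small $s$ it is approximately $\frac12\langle s,x\rangle^2-|s|_2^2$, so it extends the variance statistic of [14].

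**Lemma 5.2.** *We have $B(s,t)\ge0$ for all $s,t$, and $B(s,s)\ge\nu(s)^2$. There is an absolute $c_0>0$ such that $B(s,t)\ge\nu(s)^2/4$ whenever $\nu(t-s)\le c_0\nu(s)$.*

*Proof.* For a density $f$, let $f_s=f(\cdot-s)$ and $a^f=(f_s-f)/(f_s+f)$. Then
$$
\int(2+u_s)f=\int(1+a_s)^2f+\int(1-a_s)^2f_s=\int(f+f_s)\big\{(a_s-a^f)^2+1-(a^f)^2\big\}.
$$
For $f=\phi_t$ we have $a^f=a_s(\cdot-t)$, and $\int(f+f_s)(1-(a^f)^2)$ does not depend on $t$. Subtracting the case $t=0$ gives
$$
B(s,t)=\int\big(a_s(x+t)-a_s(x)\big)^2(\phi+\phi_s)(x)\,dx .
$$
Since $\|a_s(\cdot+s)-a_s\|_{L^2(\phi)}=\nu(s)$, the first two claims follow.

Now let $t=s+h$. The triangle inequality in $L^2(\phi)$ gives
$$
\sqrt{B(s,t)}\ge\nu(s)-\|a_s(\cdot+h)-a_s\|_{L^2(\phi_s)}\ge\nu(s)-\sqrt{B(s,h)} .
$$
By positivity, and by Lemma 5.1(ii) on $\Omega_h$ and on its complement,
$$
B(s,h)\le B(s,h)+B(s,-h)=\int u_sD_h\le C\nu(h)\big(\nu(s)+\nu(h)\big).
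$$
This is at most $\nu(s)^2/4$ when $\nu(h)\le c_0\nu(s)$ and $c_0$ is small. ∎

**Lemma 5.3.** *For all $s,t$, we have $\sqrt n\,\nu(s)\le C\omega(s)$ and $\omega(s-t)\le C\omega(s)\omega(t)$.*

*Proof.* By Lemma 5.2 and (5.1),
$$
n\nu(s)^2\le n\int u_s(D_s+D_t)\le\big(6+5\sqrt n\,\nu(s)\big)\|D_s+D_t\| .
$$
Thus $\sqrt n\,\nu(s)\le C(1+\|D_s+D_t\|)$, and $t=0$ gives the first claim. The same bound holds for $\sqrt n\,\nu(t)$. Since $|D_s|\le|D_s+D_t|+(D_s)_-+(D_t)_-$, Lemma 5.1(iii) gives
$$
\omega(s)\le C(1+\|D_s+D_t\|). \tag{5.7}
$$
If $u\in\mathcal B_1$, then $u^2\in\mathcal B_1$, and $\phi_s\le2\phi+D_s$ yields $n\int u^2\phi_s\le2+w(s)$. Hence translation by $\pm s$ multiplies $\|\cdot\|$ by at most $\sqrt{2+w(s)}$. Now apply (5.7) to the pair $(s-t,s+t)$ and use
$$
D_{s-t}+D_{s+t}=D_t(\cdot-s)+D_t(\cdot+s)+2D_s. \qquad ∎
$$

**Removing the linear term.** Let $S=-\nabla\log\phi$, which exists almost everywhere on $\{\phi>0\}$, and set $S=0$ elsewhere. Put $\bar t=t\,\mathbf 1_{K_0}(t)$ and
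$$
r_t=\phi_t-\phi-\langle\bar t,S\rangle\phi .
$$

**Lemma 5.4.** *For every $t$, we have $\|r_t\|\le C\omega(t)$. For $t\in K_0$,*
$$
\int_{\Omega_t}\frac{r_t^2}\phi+\int_{\Omega_t^c}|r_t|\le C\nu(t)^2. \tag{5.8}
$$

*Proof.* If $t\notin K_0$, then $|r_t|\le|D_t|+3\phi$. Also $\|\phi\|\le\sqrt n\le C\omega(t)$ by Lemmas 5.1(iv) and 5.3. This settles that case.

Let $t\in K_0$. Concavity gives $\ell_t\le\langle t,S\rangle\le-\ell_{-t}$. On $\Omega_t$ we therefore have, by (5.5),
$$
|r_t|/\phi\le|e^{\ell_t}-1-\ell_t|+2Z_t\le C\big(a_t^2+|a_t+a_{-t}|\big).
$$
This bounds the first term in (5.8). Outside $\Omega_t$ we use
$$
|r_t|\le\phi_t+3\phi+Y\phi,\qquad Y=(|\langle t,S\rangle|-2)_+ . \tag{5.9}
$$
By the Cauchy–Schwarz inequality and convexity of $\chi$,
$$
e^{-\kappa(t,0)}\ge\tfrac12\Big(\int\sqrt{\phi\phi_t}\Big)^2=\tfrac12e^{-2\chi(t/2,0)}\ge\frac1{2e}.
$$
So $\kappa(t,\theta)\le Cb(t,\theta)$ for all $\theta\ge0$. Fatou's lemma and joint convexity give
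$$
\int(\langle t,S\rangle-\theta)_+\phi\le\liminf_{\eta\downarrow0}\frac{b(\eta t,\eta\theta)}\eta\le\kappa(t,\theta).
$$
Applying this to $\pm t$, we obtain $\int(Y-y)_+\phi\le Cb(t,2+y)$ for $y\ge0$. Since $b(t,2)\le\int_{\Omega_t^c}\phi_t$, the case $y=0$ and Lemma 5.1(ii) complete (5.8).

Write $w=w(t)$. By (5.3), $n\int(Y-y)_+\phi\le C(w+w^2e^{-y})$. Hence
$$
n\int(Y-w)_+\phi\le Cw,\qquad n\int\min(Y,w)^2\phi\le2\int_0^wn\int(Y-y)_+\phi\;dy\le Cw^2 .
$$
Thus $\|Y\phi\|\le Cw$ by (5.1). With (5.8), (5.9) and $\phi_t\le|D_t|+2\phi$, this gives $\|r_t\|\le C(w+\sqrt n\,\nu(t))\le C\omega(t)$. ∎

### 5.2. Proof of Proposition 2.1

**Step 1: a function that controls $\nu$.** Let $2^J\le\sqrt n<2^{J+1}$, and let $K_j=\{t\in K_0:Q(t)\le4^{-j}\}$. This agrees with the definition of $K_0$ when $j=0$. For $0\le j\le J$, take an $\eta K_j$-net $\mathcal S_j$ of $K_j\setminus K_{j+1}$.

For $t\in K_j\setminus K_{j+1}$, convexity provides $s\in\mathcal S_j$ with $t-s\in K_0$ and $Q(t-s)\le\eta4^{-j}$. By Lemma 5.1(iv), $\nu(s)\asymp\nu(t)\asymp2^{-j}$. If $\eta$ is a small absolute constant, then also $\nu(t-s)\le c_0\nu(s)$. So $|\mathcal S_j|\le C^d$, and Lemma 5.2 gives
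$$
2^jB(s,t)\ge c\,\nu(t). \tag{5.10}
$$

For distant shifts we use the function $1-\phi/\phi(0)$. With $g=\phi_t-\phi$, Hölder's inequality and (5.4) give
$$
\int\Big(1-\frac\phi{\phi(0)}\Big)g=\frac{\int g^2}{2\phi(0)}\ge\frac{(\int|g|)^3}{2\phi(0)(\int|g|^{1/2})^2}\ge\frac{(\int|g|)^3}{2\cdot4^{d+1}}. \tag{5.11}
$$
If $t\notin K_0$, then $\int|g|\ge\frac12H^2(\phi_t,\phi_{-t})\ge1-e^{-1}$, while $\nu(t)\le2$. Define
$$
U_1=\frac1{\sqrt n}\Big(1-\frac\phi{\phi(0)}+\sum_{j=0}^J\sum_{s\in\mathcal S_j}2^ju_s\Big).
$$
Each $2^ju_s/\sqrt n$ has $|\cdot|_*$ at most $C$, so $|U_1|_*\le C^dL$. The function $1-\phi/\phi(0)$ and all the $u_s$ have non-negative integrals against every $\phi_t-\phi$. Also $\sqrt n\,\nu\le C$ on $K_{J+1}$. Hence (5.10) and (5.11) show that, for all $t$,
$$
1+\sqrt n\,\nu(t)\le C^d\Big(1+n\int U_1(\phi_t-\phi)\Big). \tag{5.12}
$$

**Step 2: large likelihood ratios.** Let $E_t=(\phi_t-2e^d\phi)_+$ and $\lambda(t)=\|E_t\|\le n$. Since $\phi$ is even, $\lambda(-t)=\lambda(t)$. Use $|D_t|\le E_t+E_{-t}+6e^d\phi$ outside $\Omega_t$, together with Lemma 5.1(iii), to get
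$$
w(t)\le2\lambda(t)+C^d\sqrt n\,\nu(t). \tag{5.13}
$$
Put $\vartheta=d+L+1$. Then $e^\vartheta\ge2e^d+n$, so $(\phi_t-e^\vartheta\phi)_+\le E_t^\sharp$ and $b(t,\vartheta)\le\lambda(t)/n$.

Fix $j\ge0$ with $2^j\le n/4$, and let $\Sigma_j=\{t:2^j\le\lambda(t)<2^{j+1}\}$. On $\Sigma_j$ we have $b(t,\vartheta)\le1/2$, hence $\kappa(t,\vartheta)\le2b(t,\vartheta)$. Therefore
$$
\Sigma_j\subset K_j':=\{t:\kappa(t,\vartheta)\le2^{j+2}/n\}.
$$
Take an $\eta K_j'$-net $\mathcal S_j'$ of $\Sigma_j$, now with $\eta=d/(8\vartheta)$. It has at most $C^d(1+L/d)^d$ points. For each $s\in\mathcal S_j'$, choose a non-negative $v_s\in\mathcal B_1$ with $n\int v_sE_s\ge\frac342^j$.

Given $t\in\Sigma_j$, pick $s\in\mathcal S_j'$ with $s-t\in\eta K_j'$. Joint convexity gives
$$
b(s-t,d)\le\kappa(s-t,\eta\vartheta)\le\eta2^{j+2}/n\le2^{j-1}/n .
$$
Moreover $E_s\le e^d(\phi_t-2\phi)_++(\phi_s-e^d\phi_t)_+$, and $(\phi_t-2\phi)_+\le(D_t)_+$. Integrating against $v_s$, we find
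$$
e^d\,n\int v_s(D_t)_+\ge\tfrac342^j-2^{j-1}\ge\lambda(t)/8. \tag{5.14}
$$
This covers every $t$ with $1\le\lambda(t)\le n/4$.

Suppose next that $\lambda(t)>n/4$. Choose a non-negative $v\in\mathcal B_1$ with $\int vE_t>1/4$, and let $A=\{\phi<64\phi(0)/n\}$. On $A^c$ we have $\phi_t/\phi\le n/64$, so $\int_{A^c}v\phi_t\le1/8$ by the Cauchy–Schwarz inequality. Hence
$$
n\int_A(D_t)_+\ge n\int_AE_t\ge n/8\ge\lambda(t)/8. \tag{5.15}
$$
By (5.4) with $\gamma=d/(d+L)$,
$$
n\int_A\phi\le64\,n^\gamma\gamma^{-d}\le64\,e^d(1+L/d)^d .
$$

Let $U_2(x)$ be the maximum of $\mathbf 1_A(x)$ and of all the values $v_s(x)$ and $v_s(-x)$. It is even, and it takes values in $[0,1]$. Bounding its square by the sum of the squares gives
$$
|U_2|_*\le R:=C^dL^{1/2}(1+L/d)^{d/2}.
$$
By (5.14) and (5.15), $\lambda(t)\le1+8e^dn\int U_2(D_t)_+$ for every $t$.

**Step 3: conclusion.** By evenness, $\int U_2D_t=2\int U_2(\phi_t-\phi)$. By Lemma 5.1(iii), $n\int U_2(D_t)_-\le CR\sqrt n\,\nu(t)$. So (5.13) becomes
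$$
w(t)\le32e^d\,n\int U_2(\phi_t-\phi)+C^dR\big(1+\sqrt n\,\nu(t)\big).
$$
Inserting (5.12), we obtain $w(t)\le R'+n\int U(\phi_t-\phi)$, where $R'=C^dR$ and $U=32e^dU_2+R'U_1$. Both $R'$ and $|U|_*$ are at most $C^d\Gamma$. Take $u^*=U/(C^d\Gamma)$. ∎

### 5.3. Proof of Proposition 2.2

Keep $\vartheta=d+L+1$. We have $\phi_t\le(2+w(t))\phi+|D_t^\sharp|$ and $e^\vartheta\ge2+4n$, so $b(t,\vartheta)\le w(t)/n$. Hence
$$
\{w\le n/2\}\subset K':=\{t:\kappa(t,\vartheta)\le1\}.
$$
Let $\mathcal Z$ consist of the origin and an $\eta K'$-net of $K'$, with $\eta=1/(8n\vartheta)$. For $h\in\eta K'$,
$$
\int|\phi_h-\phi|=2b(h,0)\le2\big\{\kappa(h,\eta\vartheta)+e^{\eta\vartheta}-1\big\}\le6\eta\vartheta\le1/n .
$$
Put $N'=N(d+2)$. Let $\mathcal M$ consist of the mixtures with at most $N'$ atoms in $\mathcal Z$ and weights that are multiples of $1/(nN')$. Since $\log\Gamma\le2L$,
$$
\log|\mathcal M|\le N'\log\big(|\mathcal Z|(nN'+1)\big)\le C^dL\Gamma .
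$$

Fix $G$ and let $\bar\omega=\int\omega\,dG$. Move the mass of $\{w>n/2\}$, which is at most $2\bar\omega/n$, to the origin. Move every other point to its neighbour in $\mathcal Z$. The resulting law $G_1$ satisfies
$$
n\int|\phi*G-\phi*G_1|\le5\bar\omega,\qquad\int\omega\,dG_1\le3\bar\omega .
$$

We now use Maurey's sampling argument [17], in a form that preserves the linear term. Consider the polytope of probability measures $V$ on $\mathcal Z$ with
$$
\int\bar t\,dV=\int\bar t\,dG_1,\qquad\int\omega\,dV=\int\omega\,dG_1 .
$$
It is defined by $d+2$ linear equations, so its vertices have at most $d+2$ atoms. Write $G_1=\mathbb EV$ for a random vertex $V$, and let $g_V=\int r_t\,dV$. The linear terms cancel, so
$$
\phi*V-\phi*G_1=g_V-\mathbb Eg_V .
$$
Lemma 5.4 gives $\|g_V\|\le C\bar\omega$.

Let $G_2$ be the average of $N$ independent copies of $V$. Apply the quadratic bound in (5.1) to the centred average of the $g_V^\flat$, and the $L^1$ bound to that of the $g_V^\sharp$. By (5.2),
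$$
\mathbb E\|\phi*G_2-\phi*G_1\|_{(k)}\le C\bar\omega\sqrt{k/N}+C\bar\omega .
$$
Choose a realisation that satisfies this bound. Rounding its weights changes the norm by at most $1$ and gives an element of $\mathcal M$. Since $k\ge N$, the result follows. ∎

### 5.4. Proof of Theorem 3.1

Let $\bar\omega=\int\omega\,dG$ and $m=\int\bar t\,dG\in K_0$. We first prove, for every real $n\ge1$, that
$$
nH^2(\phi*G,\phi_m)\le C\bar\omega^2. \tag{5.16}
$$

**Control of $\nu(m)$.** Let $t\in K_0$ and $y\ge2$. By (5.6), $\chi(t,y)\le C\int_{\{Z_t>y\}}\phi$. On this set, $\phi>e^y\phi_t$ or $\phi>e^y\phi_{-t}$. After a translation, (5.3) gives
$$
n\chi(t,y)\le C\big(\omega(t)+\omega(t)^2e^{-y}\big).
$$
Also $n\int_0^2\chi(t,y)\,dy\le2nQ(t)\le C\omega(t)^2$, by Lemmas 5.1(iv) and 5.3. Hence
$$
n\int_0^{\omega(t)}\chi(t,y)\,dy\le C\omega(t)^2 .
$$
Under $G$, the vector $(\bar t,\theta\omega(t)/\bar\omega)$ has mean $(m,\theta)$. Jensen's inequality and $\bar\omega\ge1$ therefore give
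$$
nQ(m)\le\int_{K_0}\frac{\bar\omega}{\omega(t)}\;n\int_0^{\omega(t)/\bar\omega}\chi(t,y)\,dy\;dG(t)\le C\bar\omega^2 .
$$
So $n\nu(m)^2\le C\bar\omega^2$.

**Control of the distance.** Put $f=\phi*G$ and $g=\int r_t\,dG$. Then $f-\phi_m=g-r_m$, and $\|g\|\le C\bar\omega$ by Lemma 5.4. We use
$$
(\sqrt f-\sqrt{\phi_m})^2\le\min\big\{|f-\phi_m|,\ (f-\phi_m)^2/\phi_m\big\}.
$$
On $\Omega_m$ we have $\phi_m\ge\phi/3$. Distinguishing whether $|g^\sharp|\le|g^\flat-r_m|$, we bound the minimum there by $12(g^\flat-r_m)^2/\phi+2|g^\sharp|$. On $\Omega_m^c$ we bound it by $|g|+|r_m|$. By (5.1) and Lemma 5.1(ii),
$$
n\int_{\Omega_m^c}|g|\le\|g\|\big(1+C\sqrt n\,\nu(m)\big).
$$
Now (5.2) and (5.8) give (5.16).

**Conclusion.** Some $\mu$ satisfies $\int w_n(t-\mu)\,dG(t)\le W_n(G)$. Applying (5.16) to the corresponding translate of $G$ gives $\Delta_n(G)\le C(1+W_n(G))^2$. This suffices when $W_n(G)\ge1$.

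For $n'\ge n$, the definition gives $w_{n'}\le(n'/n)w_n$. If $0<W_n(G)<1$, take $n'=n/W_n(G)$. Then $W_{n'}(G)\le1$, and
$$
\Delta_n(G)=\frac n{n'}\Delta_{n'}(G)\le4C\,W_n(G).
$$
If $W_n(G)=0$, let $n'\to\infty$ instead.

Finally, the total variation distance between the laws of $n$ observations from $f$ and from $\phi_\mu$ is at most $\sqrt n\,H(f,\phi_\mu)$. So every level-$\alpha$ test has second kind error at least $1-\alpha-\sqrt{\Delta_n(G)}$. ∎

### 5.5. Proofs of Theorems 3.2 and 4.2

Let $\tau=C(\alpha)d^4$ be as in Lemma A.2, and put $A_0=3+2\tau+\log(4/(\alpha\beta))$. We condition throughout on $X_1,\dots,X_{n_1}$.

**The quantiles.** Under $H_0$, the residuals $X_i-\hat\mu$, $i>n_1$, have density $\phi_h$ with $h=\mu-\hat\mu$. With probability at least $1-\alpha/4$ we have $nH^2(\phi_h,\phi)\le\tau$. Write $\psi=\sqrt{\phi_h}-\sqrt\phi$, so that $|\phi_h-\phi|\le2|\psi|\sqrt\phi+\psi^2$ and $\phi_h\le2\phi+2\psi^2$.

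For $|u|\le1$ we have $(1-u/2)^{-1}\le1+u/2+u^2/2$. On the event above, every $u\in\mathcal B_l$ therefore satisfies
$$
\log\mathbb Ee^{T(u)}\le\frac n2\Big|\int u(\phi_h-\phi)\Big|+\frac n2\int u^2\phi_h\le2l+2\tau .
$$
Take $l=1$ and $l=k$. Markov's inequality and $|\mathcal M|\le e^k$ give
$$
q_1+\log(1/\beta)\le A_0,\qquad q_2+\log(1/\beta)\le A_0k .
$$

**The power.** Under the alternative, the residuals have density $f=\phi*G'$ for a translate $G'$ of $G$. Both $W_n$ and $\Delta_n$ are unchanged by translation, so no accuracy of $\hat\mu$ is needed. We have
$$
\mathbb Ee^{-T(u)}\le\exp\Big(-\frac{n-n_1}2\int u(f-\phi)\Big).
$$
By Markov's inequality, the conditional second kind error is at most $\beta$ as soon as
$$
n\int u^*(f-\phi)\ge4A_0\qquad\text{or}\qquad\max_{g\in\mathcal M}n\int u_g(f-\phi)\ge4A_0k. \tag{5.17}
$$
Suppose that the first inequality fails. Integrating Proposition 2.1 gives
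$$
\int\omega\,dG'\le C^dA_0\Gamma. \tag{5.18}
$$
By Lemma 5.3, this implies $W_n(G)\le C^dA_0^2\Gamma^2$, which the hypothesis of Theorem 3.2 excludes. That theorem is proved.

For Theorem 4.2, Proposition 2.2 and (5.18) provide $g\in\mathcal M$ with
$$
\|f-g\|_{(k)}\le C^dA_0\sqrt{Nk}\le C^dA_0k .
$$
Let $\Delta=n\int(f-\phi)^2/(f+\phi)\ge\Delta_n(G)$. If $\Delta\ge k$, the function $\sqrt{k/\Delta}\,(f-\phi)/(f+\phi)$ belongs to $\mathcal B_k$, so $\|f-\phi\|_{(k)}\ge\sqrt{k\Delta}$. Consequently,
$$
n\int u_g(f-\phi)\ge\|f-\phi\|_{(k)}-2\|f-g\|_{(k)}-1\ge\sqrt{k\Delta_n(G)}-C^dA_0k .
$$
The second inequality in (5.17) thus holds once $\Delta_n(G)\ge C^dA_0^2k$. Since $k\le C^dL\Gamma$, the theorem follows. ∎

**Remark.** If $G$ is known, one can use the single function $\Delta^{-1/2}(f-\phi)/(f+\phi)$ with the threshold $A_0-\log(1/\beta)$. The same proof gives power $1-\beta$ when $\Delta_n(G)\ge16A_0^2$, a polynomial in $d$. The growth in $n$ found in Theorem 4.1 is therefore due to not knowing $G$.

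### 5.6. Proof of Theorem 4.1

We use the second moment method with a sparse prior, as in [3, 11]. Suppose that we have a set $\mathcal T$ of $M$ shifts, disjoint sets $I_t$, positive numbers $\sigma_t$ with $\sum_t\sigma_t^{-1}\le1$, and constants $A\ge1$ and $a>0$. Suppose that, for every $t\in\mathcal T$,
$$
\sum_{s\in\mathcal T}\frac1{\sigma_s\sigma_t}\int\frac{\phi_s\phi_t}\phi\le A,\qquad
4\le\frac{\phi_t}{\sigma_t\phi}\le\sqrt n\ \text{ on }I_t,\qquad
\int_{I_t}\frac{\phi_t^2}\phi\ge a\sigma_t^2. \tag{5.19}
$$
Let $\zeta=1-\alpha-\beta$. We claim that
$$
\Lambda_n(\phi)\ge c\,\zeta\,a\sqrt M/A\qquad\text{if }\sqrt M>32/\zeta^2. \tag{5.20}
$$

**The prior.** Let $\xi_t$ be independent Bernoulli variables with mean $\pi_0=\zeta/(4\sqrt M)$. Put $\varepsilon_t=1/(\sigma_t\sqrt{An})$ and
$$
f_\xi=\phi+\sum_t\xi_t\varepsilon_t(\phi_t-\phi).
$$
This is a mixture because $\sum_t\varepsilon_t\le(An)^{-1/2}\le1$. The symmetric matrix $P_{st}=n\varepsilon_s\varepsilon_t\int\phi_s\phi_t/\phi$ has non-negative entries and row sums at most $1$.

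Let $\xi'$ be an independent copy of $\xi$. Using $e^y\le1+2y$ on $[0,1]$, we bound the second moment of the averaged likelihood ratio by
$$
\mathbb E\Big(\int\frac{f_\xi f_{\xi'}}\phi\Big)^n\le\mathbb Ee^{\xi^\top P\xi'}\le\mathbb Ee^{2\pi_0\sum_t\xi_t'}\le e^{4M\pi_0^2}\le1+\zeta^2 .
$$
So the averaged sample law is within total variation $\zeta/2$ of $\mathbb P_\phi$.

Multiply the observations by independent random signs. This preserves $\mathbb P_\phi$ and replaces $f_\xi$ by its even part $\tilde f_\xi$, which is again a mixture. Hence any level-$\alpha$ test has average second kind error at least $\beta+\zeta/2$ against the $\tilde f_\xi$. By Chebyshev's inequality, $\sum_t\xi_t<M\pi_0/2$ has probability at most $4/(M\pi_0)<\zeta/2$. The error therefore exceeds $\beta$ for some $\xi$ with $\sum_t\xi_t\ge\zeta\sqrt M/8$.

**The separation.** If $\xi_t=1$, then on $I_t$,
$$
\frac{\tilde f_\xi}\phi-1\ge\frac{\varepsilon_t\phi_t}{2\phi}-\frac1{\sqrt{An}}\ge\frac{\varepsilon_t\phi_t}{4\phi},
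$$
and the last quantity is at most $1$. Since $(\sqrt{1+y}-1)^2\ge y^2/6$ on $[0,1]$, we get $nH^2(\tilde f_\xi,\phi)\ge a\sum_t\xi_t/(96A)$.

For all three kernels, $\sqrt\phi$ is even and has convex superlevel sets. By Anderson's theorem [1], $\int\sqrt{\phi\phi_\mu}$ is then non-increasing along rays. As $\tilde f_\xi$ is even,
$$
H(\phi,\phi_\mu)\le H(\phi_{-\mu},\phi_\mu)\le2H(\tilde f_\xi,\phi_\mu).
$$
So $H(\tilde f_\xi,\phi)\le3H(\tilde f_\xi,\phi_\mu)$ for every $\mu$, which proves (5.20).

**The three kernels.** In (i) and (ii), take $\mathcal T=\{3,\dots,m+2\}^p$, so that $M=m^p$. We work in the first $p$ coordinates. The other coordinates are not shifted, and $I_t$ does not restrict them.

(i) Take $m=\lfloor L/p\rfloor-2$, $\sigma_t=e^{|t|_1/2}$ and $I_t=t+[0,1)^p$. In dimension one, for $0\le s\le t$,
$$
\int\frac{\phi_s\phi_t}\phi=e^s-\tfrac13e^{2s-t}+\tfrac13e^{-s-t}\le e^s .
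$$
The summands in (5.19) are thus at most $e^{-|s-t|_1/2}$. On $I_t$ we have $\phi_t/\phi=\sigma_t^2$. So (5.19) holds with $A=5^p$ and $a=4^{-p}$.

(ii) Take $m=\lfloor\sqrt{L/(4p)}\rfloor-2$, $\sigma_t=e^{|t|_2^2/2}$ and $I_t=2t+[0,1)^p$. The summands equal $e^{-|s-t|_2^2/2}$. On $I_t$, the ratio $\phi_t/(\sigma_t\phi)$ lies between $e^{|t|_2^2}$ and $e^{2|t|_2^2}$. Also $\phi_t^2/\phi=\sigma_t^2\phi_{2t}$. The same values of $A$ and $a$ work.

(iii) Take $m=\lfloor\sqrt n/10\rfloor$, $\mathcal T=\{m+1,\dots,2m\}$, $\sigma_t=m$ and $I_t=[t,t+1)$. From $x^2\le2s^2+2(x-s)^2$ and $\int\phi_s\phi_t=2/\{\pi(4+(s-t)^2)\}$, we obtain
$$
\int\frac{\phi_s\phi_t}\phi\le\frac{18m^2}{4+(s-t)^2}+2 .
$$
On $I_t$ we have $m^2/2\le\phi_t/\phi\le10m^2$. For $m\ge8$, (5.19) holds with $A=C$ and $a=1/8$.

In each case $m$ is large enough for (5.20) when $c_1$ is small, and (5.20) gives the stated bound. ∎

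### 5.7. Proof of Corollary 4.1 and evaluation of the weights

Theorem 4.2 gives
$$
\log\Lambda_{n,d}\le\tfrac d2\log(1+L/d)+O(d)+\tfrac52\log L,
$$
which is $o(L)$ when $d=o(L)$. If also $d\to\infty$, the last two terms are $o(d\log(L/d))$, and Theorem 4.1(i) with $p=d$ gives the matching lower bound. If $d\ge\eta L$ along a subsequence, take $p=\lfloor\min(\eta,c_1/2)L\rfloor$ in Theorem 4.1(ii). Then $\Lambda_n(\phi^{\rm G})\ge2^{p/4}$, which grows as a power of $n$. ∎

For the table of Section 3.3, the upper bounds follow from (5.1).

- In rows 1, 3 and 4, use the quadratic bound. The integral $\int D_t^2/\phi$ is $O(|t|_2^4)$, $O(e^{|t|_1})$ and $O(|t|^3)$ respectively.
- In row 2, use $w(t)\le2\|\phi_t\|+2\sqrt n$, with $t$ along the first axis. The quadratic bound suffices for $r\le1/4$. For $r>1/4$, use it on $\{x_1\le\sqrt{2L}\}$ and use the $L^1$ bound on the complement.
- In row 5, use the $L^1$ bound.

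The lower bounds follow from $w(t)\ge n|\int_ID_t|/|\mathbf 1_I|_*$. By symmetry we may take $t$ with non-negative coordinates, and along the first axis in the Gaussian rows. The five sets $I$ are
$$
\{|x_1|>1\},\quad\{x_1>\min(2|t|_2,\sqrt{2L})\},\quad t+[0,1)^d,\quad[-t/4,t/4],\quad K^c .
$$

## Appendix: Lemmas for the upper bounds

**Lemma A.1.** *The inequalities (5.2) hold for every integrable $g$.*

*Proof.* Let $z=\|g\|>0$ and $A=\{|g|>z\phi\}$. Suppose that $n\int_A\phi>1$, and choose $A'\subset A$ with $n\int_{A'}\phi=1$. Then $u=\operatorname{sign}(g)\mathbf 1_{A'}$ belongs to $\mathcal B_1$ and $n\int ug>z$, which is impossible. So $\operatorname{sign}(g)\mathbf 1_A\in\mathcal B_1$, and $n\int|g^\sharp|\le z$.

Let $\sigma^2=n\int(g^\flat)^2/\phi$. The function $g^\flat/(\phi\max(z,\sigma))$ belongs to $\mathcal B_1$. Thus $\sigma^2/\max(z,\sigma)\le z$, which gives $\sigma\le z$. ∎

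In dimension one, a bound of the following kind is proved in [21].

**Lemma A.2.** *Under $\phi_\mu$, we have $nH^2(\phi_{\hat\mu},\phi_\mu)\le C(\alpha)d^4$ with probability at least $1-\alpha/4$.*

*Proof.* Take $\mu=0$. Let $\rho(h)=-\log\int\sqrt{\phi\phi_h}=\chi(h/2,0)$, and let $|\cdot|_K$ be the norm with unit ball $K=\{n_1\rho\le1\}$. By convexity, $n_1\rho(h)\le|h|_K$ inside $K$ and $n_1\rho(h)\ge|h|_K$ outside $K$.

The likelihood ratio $\mathcal L(h)=\prod_{i\le n_1}\phi_h(X_i)/\phi(X_i)$ satisfies
$$
\mathbb E\sqrt{\mathcal L(h)}=e^{-n_1\rho(h)},\qquad\mathbb E\big(\sqrt{\mathcal L(h)}-1\big)^2\le2n_1\rho(h).
$$
The set $\mathcal C=\{\mathcal L\ge1/4\}$ is convex and contains $\hat\mu$. Put $\eta=\alpha/128$. Each $h\in\eta K$ lies outside $\mathcal C$ with probability at most $8\eta$. So, with probability at least $1-\alpha/8$, the set $\mathcal C\cap\eta K$ has volume at least $\eta^d\operatorname{vol}(K)/2$.

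Suppose that this holds and that $|\hat\mu|_K>2y+1$, where $y\ge1$. The set $\frac12(\hat\mu+\mathcal C\cap\eta K)$ then lies in $\mathcal C\setminus yK$, so
$$
\int_{|h|_K>y}\sqrt{\mathcal L(h)}\,dh\ge\tfrac14(\eta/2)^d\operatorname{vol}(K).
$$
The expectation of this integral is at most
$$
e^{-y/2}\int e^{-|h|_K/2}\,dh=e^{-y/2}\,2^d\,d!\,\operatorname{vol}(K).
$$
By Markov's inequality, the event has probability at most $\alpha/8$ for $y=C(\alpha)d^2$.

Finally, cutting $h$ into equal steps gives $H(\phi_h,\phi)\le\lceil|h|_K\rceil\sqrt{2/n_1}$. Since $n_1\ge n/3$, the lemma follows. ∎
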